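# ISS Disturbance Attenuation without Mode Observation for Randomly Switched Systems with Distinguishable Input Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study input-to-state stabilization of randomly switched control-affine systems with unconstrained controls, when the controller measures the state but not the mode. We show that a continuous mode-dependent feedback can be implemented, globally and to any accuracy, by a memoryless, time-periodic, mode-independent feedback. The condition is that the given feedback produce the same velocity in two modes wherever their input maps agree together with all iterated Lie derivatives. This is also necessary when the input maps are analytic, and it is automatic when they differ at every nonzero state. Multiple ISS-Lyapunov inequalities then carry over with arbitrarily small changes. Hence the usual strict conditions for mode-dependent ISS under statistically slow, uniform-holding-time and Markovian switching also give mode-independent ISS. The feedback is smooth away from the origin, and locally Lipschitz under a nondegeneracy condition there. For Markov jump linear systems with pairwise distinct input matrices and outputs that do not involve the control, every $H_\infty$ level certified by the strict mode-dependent coupled inequalities is attained without the mode. Examples show that neither the time dependence nor the condition on the input maps can be dropped.

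## I. Introduction

Input-to-state stability (ISS) [1] is the standard way to quantify the effect of disturbances on a nonlinear system. Chatterjee and Liberzon [2] initiated its study for randomly switched systems and considered two controller architectures. For controllers that observe the mode, they obtained a design from multiple Lyapunov functions and the universal formulae of [3]. For controllers that do not, their result assumes that a single feedback satisfying all the Lyapunov inequalities is already available. This leaves open when a mode-independent controller exists, and how much attenuation is lost by not knowing the mode.

Work on jump linear systems with hidden modes typically restricts the controller to be linear, as in [4], or adds a filter for the mode, as in [5]. For switched linear systems, [6] shows that memory adds no stabilizing power within either architecture. Time-varying feedback was used in [7] to stabilize finitely many plants simultaneously, without switching.

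The closest results for nonlinear systems rest on Lie-bracket averaging [8], [9]. Scheinker and Krstić [10] use it to produce the damping term $-gg^{\mathrm T}\nabla V$ without knowing the input map $g$, and Abdelgalil and Poveda [11] develop such averaging for hybrid and switched systems. Their stability conclusions are semiglobal and practical. A mode-dependent design, however, may use unrelated feedbacks and Lyapunov functions in different modes, and ISS is a global property.

Here we determine which mode-dependent feedbacks can be implemented by a periodic feedback $u=k(t,x)$. The condition involves only the input maps, and for analytic input maps it is exact. If the input maps are distinguishable, every continuous mode-dependent feedback can be implemented, in every dimension and however the disturbance enters. The decay rates, comparison constant and gain of a mode-dependent design change as little as we please. The controller contains no estimator and has no internal state other than a clock. The price is that the controls may be large and rapidly oscillating.

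The proof combines bracket averaging with the saturation technique of geometric control [12]. As in ensemble control [13], the modes are treated as one system. The main step, Lemma 9, shows that if a periodic controller can act as though it knew some function of the mode and the state, then it can also act as though it knew the derivatives of that function along the input fields.

The article is organized as follows. §II describes the model. The main results are stated in §III and proved in §IV. They are applied to control synthesis in §V, and to Markovian switching in §VI.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|d\|_\infty$ for the essential supremum, and $D$ for the derivative in $x$. The Lie derivative $\mathrm L_Xh=Dh\,X$ acts entrywise on matrices. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Let $\mathcal P=\{1,\dots,N\}$ and $M=\mathbb R^n\setminus\{0\}$.

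### A. Randomly switched systems with control and disturbance inputs

Consider
$$\dot x=f_\sigma(x,d)+g_\sigma(x)u,\qquad x(0)=x_0,\qquad u\in\mathbb R^m. \tag{1}$$
Each $f_i$ is continuously differentiable with $f_i(0,0)=0$. Each *input map* $g_i:\mathbb R^n\to\mathbb R^{n\times m}$ is smooth, with columns $g_{i,a}$. The disturbance $d$ is a measurable, essentially bounded function of time. The signal $\sigma$ is a càdlàg $\mathcal P$-valued process with filtration $(\mathfrak F_t)$, and $N_\sigma(t,s)$ is its number of jumps on $]s,t]$. Besides Markov chains we use the two classes of signals from [2].

**Definition 1.** The signal $\sigma$ is of *class G* if there are $\bar\lambda,\tilde\lambda>0$ such that
$$\mathsf P\bigl(N_\sigma(t+s,t)=l\mid\mathfrak F_t\bigr)\le \mathrm e^{-\tilde\lambda s}(\bar\lambda s)^l/l!$$
for all finite stopping times $t$, all $s\ge0$ and all integers $l\ge0$. It is of *class UH* if its holding times are i.i.d. uniform on $[0,T]$, its successive values are i.i.d. with probabilities $p_i$, and these two sequences are independent. ◊

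A *periodic feedback* is a map $k:\mathbb R\times\mathbb R^n\to\mathbb R^m$ that is 1-periodic in $t$, smooth on $\mathbb R\times M$, and zero at $x=0$. It does not depend on the mode.

Such a feedback need not be continuous at the origin. By a closed-loop *solution* we therefore mean a continuous adapted process that is locally absolutely continuous and satisfies (1), with $u=k(t,x)$, on the set of times where it is nonzero. This includes all Carathéodory solutions. The latter exist and are unique when $k$ is locally Lipschitz in $x$ on $\mathbb R^n$. Lipschitz constants are always understood to be uniform in $t$.

### B. Input-to-state stability

**Definition 2.** The closed loop is *ISS in $L_1$* if there are $\alpha,\gamma\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ such that no solution escapes to infinity in finite time and
$$\mathsf E\bigl[\alpha(|x(t)|)\bigr]\le\beta(|x_0|,t)+\gamma(\|d\|_\infty)$$
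for all $x_0$, $d$ and $t\ge0$. ◊

## III. Analysis Results

### A. Implementing a mode-dependent feedback

A *mode-dependent feedback* is a family of continuous maps $k_i:M\to\mathbb R^m$, $i\in\mathcal P$.

**Definition 3.** For $x\in M$, write $i\sim_xj$ if
$$\mathrm L_{g_{i,a_1}}\cdots\mathrm L_{g_{i,a_r}}g_i(x)=\mathrm L_{g_{j,a_1}}\cdots\mathrm L_{g_{j,a_r}}g_j(x) \tag{2}$$
for all $r\ge0$ and all $a_1,\dots,a_r$. The family $(k_i)$ is *compatible* if $i\sim_xj$ implies $g_i(x)k_i(x)=g_j(x)k_j(x)$. The input maps are *distinguishable* if $i\sim_xj$ with $i\ne j$ occurs only where $g_i(x)=0$. ◊

Relation (2) is the usual observability relation [14] for the driftless system $\dot x=g_i(x)u$ with state $(i,x)$ and output $x$. If the input maps are distinguishable, every family is compatible. By the case $r=0$, they are distinguishable whenever the matrices $g_1(x),\dots,g_N(x)$ are pairwise distinct for each $x\neq0$.

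**Definition 4.** Let $\varepsilon:M\to\,]0,1/2]$ be continuous. A periodic feedback $k$ *implements $(k_i)$ with tolerance $\varepsilon$* if there are smooth maps $\psi_i:\mathbb R\times M\to\mathbb R^n$, 1-periodic in $t$, such that for all $i,t,x$:

- (I1) $|\psi_i|\le\varepsilon(x)|x|$ and $|D\psi_i|\le\varepsilon(x)$;
- (I2) the residual $r_i:=\partial_t\psi_i+(I+D\psi_i)g_ik-g_ik_i$ satisfies $|r_i|\le\varepsilon(x)|x|$. ◊

To interpret this, apply $u=k(t,x)$ in mode $i$ and put $z=x+\psi_i(t,x)$. Then
$$\dot z=(I+D\psi_i)f_i(x,d)+g_i(x)k_i(x)+r_i. \tag{3}$$
Thus a point close to $x$ moves almost as in the mode-dependent closed loop, for every drift and every disturbance.

**Theorem 5.** *Let $(k_i)$ be a mode-dependent feedback.*

*(a) If $(k_i)$ is compatible, it can be implemented by a periodic feedback with any prescribed tolerance.*

*(b) If the $g_i$ are real analytic and $(k_i)$ can be implemented with every constant tolerance, then $(k_i)$ is compatible.*

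*(c) In (a), $k$ can be chosen locally Lipschitz in $x$ on $\mathbb R^n$ if the tolerance is bounded away from zero near the origin and*

- (R) *the matrices $g_i(0)$ are pairwise distinct, and each $k_i$ extends smoothly to a neighborhood of the origin with $k_i(0)=0$.*

*It can be chosen globally Lipschitz in $x$ if the $g_i$ and the tolerance are constant and the $k_i$ are linear.*

### B. Multiple ISS-Lyapunov functions

**Assumption 6.** There are a compatible mode-dependent feedback $(k_i)$, continuously differentiable functions $V_i:\mathbb R^n\to\mathbb R$, functions $\alpha_1,\alpha_2,\chi\in\mathcal K_\infty$, and real numbers $\lambda_i,q_{ij}$ such that for all $i$, $x\in M$ and $d$:

- (V1) $\alpha_1(|x|)\le V_i(x)\le\alpha_2(|x|)$;
- (V2) $DV_i\,(f_i+g_ik_i)+\sum_jq_{ij}V_j\le-\lambda_iV_i+\chi(|d|)$. ◊

For classes G and UH we take $q_{ij}=0$. For Markovian switching, $[q_{ij}]$ is the generator. Define
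$$F(r)=1+\max\{|f_i(x,d)|:i\in\mathcal P,\ |x|\le r,\ |d|\le r\},\qquad\chi_1(r)=rF(r).$$

**Theorem 7.** *Let Assumption 6 hold and let $0<\delta<1$. There are a periodic feedback $k$ and functions $W_i(t,x)$, 1-periodic in $t$ and continuously differentiable on $\mathbb R\times M$, such that*
$$(1-\delta)V_i\le W_i\le(1+\delta)V_i, \tag{4}$$
$$\partial_tW_i+DW_i\,(f_i+g_ik)+\sum_jq_{ij}W_j\le-(\lambda_i-\delta)W_i+(\chi+\delta\chi_1)(|d|) \tag{5}$$
*for all $i$, $t$, $x\in M$ and $d$. If (R) holds and each $V_i$ is $C^2$ near the origin with positive definite Hessian there, then $k$ can be chosen locally Lipschitz in $x$ on $\mathbb R^n$.*

### C. Discussion

At a switch, the variable $z$ in (3) jumps by at most $2\varepsilon(x)|x|$. This is harmless when the law of $\sigma$ is fixed before the tolerance is chosen. It would not be harmless if the switching could synchronize with the control. For example, $\dot x=x\pm u$ cannot be stabilized against an adversary who chooses the sign after seeing $u$.

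We give no bound on the amplitude or frequency of $k$. In particular, input constraints and costs that penalize $u$ are not preserved. The state is assumed to be measured exactly.

Finally, the necessity in Theorem 5(b) concerns Definition 4, which does not involve the drift. When the input maps coincide, differences between particular drifts may still help a controller. They cannot be relied on in general, because a disturbance may cancel them.

## IV. Proofs

*Proof of Theorem 5.* The argument has five steps.

**Step 1: realizable fields.** Fix a set $S\subset M$ of one of three kinds:

- a compact annulus centered at the origin;
- a closed ball centered at the origin, with the origin removed;
- all of $M$, which is allowed only if the $g_i$ are constant.

Let $\mathcal A$ be the algebra of functions $\varphi(i,t,x)$ on $\mathcal P\times\mathbb R\times M$ that are smooth in $(t,x)$, 1-periodic in $t$, and such that $|x|^{|\alpha|}\partial_t^l\partial_x^\alpha\varphi$ is bounded for every $l$ and every multi-index $\alpha$. Call $\varphi$ *blind* if it does not depend on $i$.

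Let $\mathcal X$ consist of the maps $X=|x|(\varphi_1,\dots,\varphi_n)$ with $\varphi_l\in\mathcal A$ that vanish for $x\notin S$. Put $\|X\|=\sup|X|/|x|$. For $X,Y\in\mathcal X$ and $\varphi\in\mathcal A$ we have
$$X\varphi:=D\varphi\,X\in\mathcal A,\qquad DY\,X\in\mathcal X,\qquad[X,Y]:=DY\,X-DX\,Y\in\mathcal X.$$
A *blind field* is a map $g_i(x)k(t,x)$, where $k$ vanishes off $S$ and the entries of $k/|x|$ are blind elements of $\mathcal A$. Blind fields belong to $\mathcal X$.

For $U,U'\in\mathcal X$ and a number $\epsilon>0$, write $U'\xrightarrow{\epsilon}U$ if some $\psi\in\mathcal X$ satisfies
$$\|\psi\|<\epsilon,\qquad\sup|D\psi|<\epsilon,\qquad\|\partial_t\psi+(I+D\psi)U'-U\|<\epsilon. \tag{6}$$
Call $U$ *realizable* if for every $\epsilon>0$ there is a blind field $U'$ with $U'\xrightarrow{\epsilon}U$.

**Lemma 8.** *Let $U,X,Y\in\mathcal X$.*

*(i) If for every $\epsilon>0$ there is a realizable $U'$ with $U'\xrightarrow{\epsilon}U$, then $U$ is realizable. In particular, the realizable fields form a closed subset of $(\mathcal X,\|\cdot\|)$.*

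*(ii) The sum of two realizable fields is realizable.*

*(iii) If $a(t)X$ and $a(t)Y$ are realizable for every smooth 1-periodic function $a$, then $[X,Y]$ is realizable.*

*Proof.* (i) Let $\psi$ witness $U'\xrightarrow{\epsilon}U$. Let $\psi'$ witness $U''\xrightarrow{\epsilon'}U'$, where $U''$ is blind and $\epsilon'<1/2$. Put $\Psi'=\mathrm{id}+\psi'$ and $\psi''=\psi'+\psi\circ\Psi'$, composing in the variable $x$. The chain rule shows that $\psi''\in\mathcal X$ and
$$\partial_t\psi''+(I+D\psi'')U''=(\partial_t\psi)\circ\Psi'+\bigl(I+(D\psi)\circ\Psi'\bigr)\bigl[\partial_t\psi'+(I+D\psi')U''\bigr]. \tag{7}$$
The expression in square brackets is within $\epsilon'|x|$ of $U'$. With a constant $C$ depending only on $\psi$,
$$|(\partial_t\psi)\circ\Psi'-\partial_t\psi|\le C\epsilon'|x|,\qquad|(D\psi)\circ\Psi'-D\psi|\le C\epsilon'.$$
As $\epsilon'\to0$, the three quantities in (6) for $(\psi'',U'',U)$ therefore tend to those for $(\psi,U',U)$. Hence $U''\xrightarrow{\epsilon}U$ for small $\epsilon'$. Closedness is the case $\psi=0$.

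(ii) If $U'\xrightarrow{\epsilon}U$ and $Z\in\mathcal X$, the same $\psi$ shows that
$$U'+Z\xrightarrow{\epsilon(1+\|Z\|)}U+Z.$$
Taking $U'$ and $Z$ blind, we see that a realizable field plus a blind field is realizable. Taking $U'$ blind and $Z$ realizable, and applying (i), gives the claim.

(iii) For $\omega\in2\pi\mathbb N$, the field
$$U^\omega=\sqrt{2\omega}\,(X\cos\omega t+Y\sin\omega t)$$
is realizable by (ii). Put $H_1=DY\,X+DX\,Y$ and $H_2=DY\,Y-DX\,X$, and let $\psi=\psi_1+\psi_2$ with
$$\psi_1=\sqrt{2/\omega}\,(Y\cos\omega t-X\sin\omega t),\qquad\psi_2=\frac{H_2\cos2\omega t-H_1\sin2\omega t}{2\omega}.$$
With errors measured in $\|\cdot\|$, we have
$$\begin{aligned}
\partial_t\psi_1&=-U^\omega+O(\omega^{-1/2}),\\
D\psi_1\,U^\omega&=[X,Y]+H_1\cos2\omega t+H_2\sin2\omega t,\\
\partial_t\psi_2&=-H_1\cos2\omega t-H_2\sin2\omega t+O(\omega^{-1}),\\
D\psi_2\,U^\omega&=O(\omega^{-1/2}).
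\end{aligned}$$
Also $\|\psi\|$ and $\sup|D\psi|$ are $O(\omega^{-1/2})$. Thus $U^\omega\xrightarrow{\epsilon}[X,Y]$ for large $\omega$, and (i) applies. □

**Step 2: functions that the controller may use.** Define
$$\mathcal M=\{X\in\mathcal X:hX\text{ is realizable for every blind }h\in\mathcal A\},$$
$$\mathcal R=\{\varphi\in\mathcal A:\varphi\mathcal M\subset\mathcal M\}.$$
By Lemma 8, $\mathcal M$ is a closed linear subspace of $\mathcal X$. It contains the blind fields, and the bracket of any two of its elements is realizable. Consequently $\mathcal R$ is an algebra that contains the blind functions and is closed in $\mathcal A$ under uniform convergence.

**Lemma 9.** *If $X\in\mathcal M$ and $\varphi\in\mathcal R$, then $X\varphi\in\mathcal R$.*

*Proof.* We start from an identity of a kind used in the structure theory of Lie algebras of vector fields [15]. For $X,Y\in\mathcal M$ put
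$$J(X,Y):=[X,\varphi Y]+[Y,\varphi X]=(X\varphi)Y+(Y\varphi)X.$$
The first expression shows that $J(X,Y)$ is realizable. The second shows that $hJ(X,Y)=J(hX,Y)$ for blind $h$. Hence $J$ maps $\mathcal M\times\mathcal M$ into $\mathcal M$.

Let $\ell=X\varphi$. Then $\ell X=\frac12J(X,X)\in\mathcal M$, and for each $Y\in\mathcal M$,
$$J(\ell X,Y)=\ell^2Y+\ell(Y\varphi)X,\qquad J\bigl(X,J(X,Y)\bigr)=\ell^2Y+3\ell(Y\varphi)X.$$
Three times the first field minus the second is $2\ell^2Y$. Therefore $\ell^2\in\mathcal R$.

Applying this conclusion to $X+\ell X$ gives $(\ell+\ell^2)^2\in\mathcal R$. Since $\ell^2,\ell^4\in\mathcal R$, we obtain $\ell^3\in\mathcal R$. Finally, $\ell$ is bounded, and the cube root is a uniform limit of polynomials on bounded intervals. Thus $\ell\in\mathcal A$ is a uniform limit of elements of $\mathcal R$, and so belongs to $\mathcal R$. □

**Step 3: implementation on one set $S$.** We show in three situations that $\rho g_ik_i$ is a $\|\cdot\|$-limit of elements of $\mathcal M$, where $\rho$ is a cutoff function. It follows in each case that $(\rho k_i)$ can be implemented with any constant tolerance, with $\psi\in\mathcal X$ and with $k$ as in the definition of a blind field.

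*Annulus.* Let $\rho$ be smooth with compact support in the interior of $S$. Choose another such function $\zeta$ that equals 1 near $\operatorname{supp}\rho$. The fields $G_a=\zeta g_{i,a}$ and the functions $\zeta x_l$ are blind. By Lemma 9, all the functions
$$G_{a_1}\cdots G_{a_r}(\zeta x_l),\qquad r\ge1,$$
belong to $\mathcal R$. On $\operatorname{supp}\rho$ they are exactly the entries of the matrices in (2).

Fix $y\in\operatorname{supp}\rho$, and let $\bar\imath$ be the least index with $\bar\imath\sim_yi$. At $y$, the functions above are constant on each equivalence class and separate different classes. Polynomial interpolation therefore gives a time-independent $\varphi\in\mathcal R^m$ with $\varphi(i,y)=\rho(y)k_{\bar\imath}(y)$ for all $i$. Since $g_i(y)=g_{\bar\imath}(y)$ and $(k_i)$ is compatible, the field $\sum_a\varphi_aG_a\in\mathcal M$ equals $\rho g_ik_i$ at $y$ in every mode. For $y\in S\setminus\operatorname{supp}\rho$, the zero field has this property.

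By continuity, each of these fields approximates $\rho g_ik_i$ to any prescribed accuracy on a neighborhood of its point $y$. Cover $S$ by finitely many such neighborhoods and combine the fields with a smooth partition of unity. The partition functions are blind, so the resulting approximation lies in $\mathcal M$.

*Punctured ball, under (R).* Take the ball so small that the $k_i$ are smooth on it and the compact sets $g_i(S\cup\{0\})$ are pairwise disjoint. Let $\rho$ and $\zeta$ be smooth functions on $\mathbb R^n$, supported in the interior of the ball, with $\zeta=1$ on $\operatorname{supp}\rho$.

The fields $G_a=|x|\zeta g_{i,a}$ are blind. So are the functions $\theta=x/|x|$, $c=\cos\log|x|$ and $s=\sin\log|x|$. Differentiation gives
$$\zeta g_{i,a}=G_a\theta+\theta\,(c\,G_as-s\,G_ac). \tag{8}$$
By Lemma 9, the entries of $\zeta g_i$ belong to $\mathcal R$. By the Weierstrass theorem, so does every smooth function of them.

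Choose smooth functions $e_j$ on $\mathbb R^{n\times m}$ that equal 1 on $g_j(S\cup\{0\})$ and 0 on the other images. Then
$$\rho g_ik_i=\sum_je_j(\zeta g_i)\,g_i\rho k_j\in\mathcal M,$$
because $g_i\rho k_j$ is a blind field for each fixed $j$.

*All of $M$, with $g_i=B_i$ constant and $k_i=K_ix$.* Take $\rho=\zeta=1$. By (8), the entries of $B_i$ belong to $\mathcal R$. Hence so does the indicator of each set $\{i:B_i=B_j\}$. On that set, compatibility gives $B_iK_ix=B_iK_jx$, and the right side is a blind field. Thus $B_iK_ix\in\mathcal M$.

In this last case the resulting feedback satisfies $|k|\le C|x|$ and has bounded derivative $Dk$. This proves the final assertion of (c).

**Step 4: gluing.** Let $S_l=\{2^l\le|x|\le3\cdot2^l\}$ for $l\in\mathbb Z$. Choose a smooth partition of unity $(\rho_l)$ on $M$ with $\operatorname{supp}\rho_l$ in the interior of $S_l$. Distinct sets $S_l$ with indices of the same parity are disjoint.

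By Step 3, we can implement $(\rho_lk_i)$ with any constant tolerance $\epsilon_l$ by a pair $(k^l,\psi^l)$ that vanishes off $S_l$. Let $k^{\rm e},\psi^{\rm e}$ be the sums over even $l$, and $k^{\rm o},\psi^{\rm o}$ the sums over odd $l$. Put $Z=g_ik_i$ and $Z^{\rm o}=\sum_{l\text{ odd}}\rho_lZ$.

First choose the even tolerances. On an even set $S_l$, the expression
$$\partial_t\psi^{\rm e}+(I+D\psi^{\rm e})(g_ik^{\rm e}+Z^{\rm o})-Z \tag{9}$$
is the residual of $(k^l,\psi^l)$ plus $D\psi^lZ^{\rm o}$. Off the even sets it vanishes. We can therefore make (9) and $\psi^{\rm e}$ at most $\varepsilon(x)|x|/2$ in norm, and $|D\psi^{\rm e}|$ at most $\varepsilon(x)/2$.

Now keep $k^{\rm e}$ and $\psi^{\rm e}$ fixed, and put
$$k=k^{\rm e}+k^{\rm o},\qquad\psi=\psi^{\rm o}+\psi^{\rm e}\circ(\mathrm{id}+\psi^{\rm o}).$$
On an odd set $S_l$, the expression
$$\partial_t\psi^{\rm o}+(I+D\psi^{\rm o})g_ik-(g_ik^{\rm e}+Z^{\rm o})$$
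is the residual of $(k^l,\psi^l)$ plus $D\psi^lg_ik^{\rm e}$. Its norm is at most $C_l\epsilon_l|x|$, where $C_l$ does not depend on the odd choices.

By (7), as $\epsilon_l\to0$, the map $\psi$, its derivative and the residual in (I2) converge on $S_l$ to $\psi^{\rm e}$, $D\psi^{\rm e}$ and (9), in the norms used in (6). Off the odd sets they already equal these limits. Choosing each odd $\epsilon_l$ small enough gives (I1) and (I2). This proves (a).

For the first assertion of (c), merge all $S_l$ with $l\le l_0$ into one small punctured ball, and add the corresponding $\rho_l$. On this ball $\varepsilon$ is bounded below and $|Z|/|x|$ is bounded. The same argument therefore applies, using the second case of Step 3. Near the origin we get $|k|\le C|x|$ with $Dk$ bounded, so $k$ is locally Lipschitz.

**Step 5: necessity.** Let the $g_i$ be analytic and let $i\sim_yj$. For a constant $u$, let $x_i$ and $x_j$ solve $\dot x=g_iu$ and $\dot x=g_ju$ from $y$. By (2), the two curves have the same Taylor series at $t=0$. The same is true of the two sides of (2), evaluated along $x_i$ and $x_j$ respectively.

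By analyticity the curves coincide, and (2) persists along them. Concatenation and approximation by piecewise constant controls show that the two driftless systems have the same trajectory from $y$ for every continuous control.

Suppose that $v:=g_ik_i-g_jk_j$ is nonzero at $y$. Choose a closed ball in $M$, centered at $y$, on which $|v-v(y)|\le|v(y)|/2$. Let $k$ implement $(k_i)$ with constant tolerance $\epsilon$, and let $x$ solve $\dot x=g_i(x)k(t,x)$ from $y$. It also solves the same equation with $j$ in place of $i$. Integrating (3) with zero drift gives
$$\Bigl|x(t)-y-\int_0^t(g_lk_l)(x(s))\,\mathrm ds\Bigr|\le C\epsilon,\qquad l\in\{i,j\},$$
as long as $t\le1$ and $x$ stays in the ball. Here $C$ does not depend on $\epsilon$.

Hence there is $\tau>0$ such that $x$ stays in the ball on $[0,\tau]$ for all small $\epsilon$. Subtracting the two estimates yields $\tau|v(y)|/2\le2C\epsilon$, which fails for small $\epsilon$. This proves (b). □

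*Proof of Theorem 7.* Take $k$ and $\psi_i$ from Theorem 5, with a tolerance to be chosen. Put $z=x+\psi_i(t,x)$ and $W_i(t,x)=V_i(z)$, and set $W_i(t,0)=0$. By (3), the difference
$$\Delta_i:=\partial_tW_i+DW_i\,(f_i+g_ik)-DV_i(x)\,(f_i+g_ik_i)$$
satisfies
$$|\Delta_i|\le|DV_i(z)-DV_i(x)|\,\bigl(|f_i|+|g_ik_i|\bigr)+\varepsilon(x)\,|DV_i(z)|\,\bigl(|f_i|+|x|\bigr). \tag{10}$$
Let $\eta$ be a positive continuous function on $M$. By uniform continuity on annuli, there is a tolerance for which
$$|W_i-V_i|\le\eta(x),\qquad|\Delta_i|\le\eta(x)\bigl(1+|f_i(x,d)|\bigr).$$
With $C_0=\max_i\bigl(|\lambda_i|+\sum_j|q_{ij}|\bigr)$, choose
$$\eta(x)=\frac{\delta\min\{1,\alpha_1(|x|)\}}{2(1+C_0)\,F(\max\{1,|x|\})}.$$
Then (4) holds, and $W_i\ge\alpha_1(|x|)/2$. In view of (V2), inequality (5) follows from
$$(1+C_0)\,\eta(x)\bigl(1+|f_i(x,d)|\bigr)\le\tfrac\delta2\alpha_1(|x|)+\delta\chi_1(|d|).$$
If $|d|\le\max\{1,|x|\}$, the left side is at most the first term on the right. Otherwise $1+|f_i|\le F(|d|)\le\chi_1(|d|)$, and it is at most the second.

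Under the additional hypotheses, for small $|x|$ we have
$$V_i\ge c|x|^2,\qquad|g_ik_i|\le C|x|,\qquad|f_i(x,d)|\le C\bigl(|x|+\chi_1(|d|)\bigr),$$
and $DV_i$ is Lipschitz with $DV_i(0)=0$. By (10),
$$|W_i-V_i|\le C'\varepsilon|x|^2,\qquad|\Delta_i|\le C'\varepsilon\bigl(|x|^2+\chi_1(|d|)\bigr).$$
A small constant tolerance therefore gives (4) and (5) near the origin, and Theorem 5(c) applies. □

## V. Mode-Independent Control Synthesis

### A. Periodic controllers

Conditions (G) and (U) below are those of [2]. The feedbacks $k_i$ may come from any mode-dependent design, such as the universal formulae of [3].

**Theorem 10.** *Let Assumption 6 hold with $q_{ij}=0$, and suppose that $V_i\le\mu V_j$ for all $i,j$ and some $\mu\ge1$. Suppose that one of the following holds:*

- (G) *$\sigma$ is of class G, $\lambda_i=\lambda>0$ for all $i$, and $\mu<(\tilde\lambda+\lambda)/\bar\lambda$;*
- (U) *$\sigma$ is of class UH and*
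$$\sum_i\mu p_i\,\frac{1-\mathrm e^{-\lambda_iT}}{\lambda_iT}<1,$$
*where the fraction is read as 1 if $\lambda_i=0$.*

*Then a periodic, mode-independent feedback renders (1) ISS in $L_1$.*

*Proof.* Apply Theorem 7 and put
$$\lambda_i'=\lambda_i-\delta,\qquad\mu'=\mu\,\frac{1+\delta}{1-\delta},\qquad\chi'=\chi+\delta\chi_1.$$
For small $\delta$, the strict inequality in (G) or (U) holds for the primed constants. What remains is a variation-of-constants estimate.

Let $w(t)=W_{\sigma(t)}(t,x(t))$ and
$$\Gamma(s,t)=(\mu')^{N_\sigma(t,s)}\exp\Bigl(-\int_s^t\lambda'_{\sigma(\tau)}\,\mathrm d\tau\Bigr).$$
By (4), a switch multiplies $w$ by at most $\mu'$. Together with (5), this gives
$$w(t)\le\Gamma(0,t)\,w(0)+\chi'(\|d\|_\infty)\int_0^t\Gamma(s,t)\,\mathrm ds. \tag{11}$$
If $x$ vanishes somewhere on $[0,t]$, we obtain (11) by integrating from its last zero. The estimate excludes finite escape to infinity. It now suffices to show that $\mathsf E[\Gamma(s,t)]\le c\,\mathrm e^{-\nu(t-s)}$ for some $c,\nu>0$.

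Under (G), summing the bound in Definition 1 gives this with $c=1$ and $\nu=\lambda-\delta+\tilde\lambda-\mu'\bar\lambda$.

Under (U), let $\tau_r$ be the successive endpoints of the holding intervals. For small $\nu>0$, the variables
$$\xi_r=\mu'\exp\bigl((\nu-\lambda'_{\sigma(\tau_r)})(\tau_{r+1}-\tau_r)\bigr)$$
are i.i.d. with mean $\vartheta<1$. Let $r_0$ be the first index with $\tau_{r_0}>s$. The event $\{r_0=r\}$ is independent of $\xi_r,\xi_{r+1},\dots$, so $(\xi_{r_0+l})_{l\ge0}$ has the same i.i.d. law.

The interval $[s,t]$ consists of complete holding intervals and at most two incomplete ones, each of length at most $T$. With $\Lambda=\nu+\max_i|\lambda_i'|$ it follows that
$$\mathrm e^{\nu(t-s)}\Gamma(s,t)\le\mu'\mathrm e^{2T\Lambda}\sum_{l\ge0}\ \prod_{r=r_0}^{r_0+l-1}\xi_r.$$
The right side has expectation $c=\mu'\mathrm e^{2T\Lambda}/(1-\vartheta)$.

In both cases, (4) and (11) yield
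$$(1-\delta)\,\mathsf E\bigl[\alpha_1(|x(t)|)\bigr]\le c(1+\delta)\,\mathrm e^{-\nu t}\alpha_2(|x_0|)+\frac c\nu\,\chi'(\|d\|_\infty).\qquad\square$$

Actuator disturbances are a useful special case. Suppose that $f_i(x,d)=f_i(x,0)+g_i(x)d$, that the input maps are distinguishable, and that (V2) is known only for $d=0$. Sontag's redesign [1] replaces $k_i$ by $k_i-(DV_i\,g_i)^{\mathrm T}$, which satisfies (V2) with $\chi(r)=r^2/4$. Under the remaining hypotheses of Theorem 10, mode-dependent stabilization without disturbances thus gives mode-independent ISS.

### B. Time-invariant controllers

The time dependence in Theorem 7 cannot be removed, in any dimension.

**Proposition 11.** *Let $A_1,A_2,B_1,B_2$ be $n\times n$ matrices with $\det B_1\det B_2<0$, and consider*
$$\dot x=A_ix+B_iu+(1+|x|^2)\,d,\qquad i=1,2.$$
*A locally Lipschitz periodic feedback renders both subsystems ISS. No locally Lipschitz feedback $u=k(x)$ does so.*

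*Proof.* Take $V_i=|x|^2$ and
$$k_i(x)=-B_i^{-1}\bigl(A_ix+x+(1+|x|^2)^2x\bigr).$$
Then (V2) holds with $q_{ij}=0$, $\lambda_i=2$ and $\chi(r)=r^2/2$. Since $B_1\ne B_2$, Theorem 7 gives the first claim.

Suppose that $k(x)$ renders both subsystems ISS with gain $\gamma$, and put $v_i=A_ix+B_ik(x)$. The constant input $d=-v_i(x)/(1+|x|^2)$ makes $x$ an equilibrium. Therefore
$$|v_i(x)|\ge(1+|x|^2)\,\gamma^{-1}(|x|).$$
On a large sphere we thus have $|v_i|>|A_ix|$. There $v_i$ is homotopic to $B_ik$ through nonvanishing fields, so $\deg v_i=\operatorname{sgn}(\det B_i)\deg k$.

A globally asymptotically stable vector field has degree $(-1)^n$ on every sphere around its equilibrium [16]. The degrees of $v_1$ and $v_2$ are therefore equal and nonzero, which contradicts $\det B_1\det B_2<0$. □

## VI. Remarks on Markovian Switching

Let $\sigma$ be a Markov chain with generator $[q_{ij}]$. No comparison constant $\mu$ is needed in this case.

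**Theorem 12.** *Let Assumption 6 hold with this generator and with $\lambda_i=\lambda>0$. For every $0<\delta<\min\{1,\lambda\}$ there is a periodic, mode-independent feedback under which (1) is ISS in $L_1$, with*
$$\mathsf E\bigl[\alpha_1(|x(t)|)\bigr]\le\frac{1+\delta}{1-\delta}\,\mathrm e^{-(\lambda-\delta)t}\alpha_2(|x_0|)+\frac{(\chi+\delta\chi_1)(\|d\|_\infty)}{(1-\delta)(\lambda-\delta)}.$$

*Proof.* Define $w$ and $\chi'$ as in the proof of Theorem 10. Between switches, (5) gives $\dot w\le\max_i|q_{ii}|\,w+\chi'(\|d\|_\infty)$, so there is no finite escape. The integrated form of (5) remains valid across zeros of $x$, because all $W_j$ vanish there and $\chi'\ge0$.

Compensating the jumps of $\sigma$ shows that $\mathrm e^{(\lambda-\delta)t}w(t)$ is bounded above by
$$w(0)+\chi'(\|d\|_\infty)\int_0^t\mathrm e^{(\lambda-\delta)s}\,\mathrm ds$$
plus a local martingale starting at zero. Localization, Fatou's lemma and (4) complete the proof. □

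Setting $\delta=0$ gives the estimate that (V2) provides for the mode-dependent controller. For linear systems, a strictly certified attenuation level is retained exactly. Consider
$$\dot x=A_\sigma x+B_\sigma u+E_\sigma d,\qquad y=C_\sigma x.$$
The standard mode-dependent $H_\infty$ design [17] seeks gains $K_i$ and positive definite matrices $P_i$ such that
$$2x^{\mathrm T}P_i\bigl((A_i+B_iK_i)x+E_id\bigr)+\sum_jq_{ij}x^{\mathrm T}P_jx+|C_ix|^2-\gamma^2|d|^2<0 \tag{12}$$
for all $i$ and all $(x,d)\ne0$.

**Theorem 13.** *Suppose that the $B_i$ are pairwise distinct and that (12) holds. Then there is a periodic, mode-independent feedback, globally Lipschitz in $x$, under which the system is ISS in $L_1$ with $\alpha(r)=r^2$. For $x_0=0$ and every progressively measurable square-integrable $d$, the Carathéodory solution satisfies*
$$\mathsf E\int_0^\infty|y|^2\,\mathrm dt\le\gamma^2\,\mathsf E\int_0^\infty|d|^2\,\mathrm dt.$$

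*Proof.* The left side of (12) is at most $-2c(|x|^2+|d|^2)$ for some $c>0$. Implement $(K_ix)$ with a constant tolerance $\varepsilon$ by Theorem 5(c). Put $V_i=x^{\mathrm T}P_ix$ and $W_i=V_i(x+\psi_i)$.

By (10), both $|W_i-V_i|$ and $|\Delta_i|$ are at most $C\varepsilon(|x|^2+|d|^2)$, with $C$ independent of $\varepsilon$. For small $\varepsilon$, therefore,
$$\partial_tW_i+DW_i\,(A_ix+B_ik+E_id)+\sum_jq_{ij}W_j\le-c|x|^2-|C_ix|^2+\gamma^2|d|^2.$$
The functions $W_i$ are bounded above and below by positive multiples of $|x|^2$. Both claims follow by integrating this inequality as in the proof of Theorem 12. □

The hypothesis on the $B_i$ cannot be omitted, even for controllers with memory. Let $\sigma\in\{-1,1\}$ be a symmetric chain with uniform initial distribution, and consider
$$\dot x_1=-x_1+d,\qquad\dot x_2=b_\sigma u,\qquad y=x_2-\sigma x_1,$$
where $b_1$ and $b_{-1}$ are nonzero. In mode $i$ put $y_i=x_2-ix_1$, and choose
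$$b_iK_ix=-ix_1-\kappa y_i,\qquad x^{\mathrm T}P_ix=y_i^2/\kappa+\gamma^2x_1^2.$$
As $\kappa\to\infty$, the form in (12) tends to $-y_i^2-\gamma^2(2x_1^2-2x_1d+d^2)$, which is negative definite. If $b_1\ne b_{-1}$, Theorem 13 therefore attains every level $\gamma>0$ without observing the mode.

If $b_1=b_{-1}$, then for deterministic $d$ and any controller based on the state history, $x$ is independent of $\sigma$. Hence $\mathsf E[y^2]=\mathsf E[x_1^2+x_2^2]\ge x_1^2$. Since the map from $d$ to $x_1$ has $L_2$ gain 1, no level below 1 is attainable.

## References

[1] E. D. Sontag, "Smooth stabilization implies coprime factorization," *IEEE Trans. Automat. Control*, vol. 34, 1989.

[2] D. Chatterjee and D. Liberzon, "Towards ISS disturbance attenuation for randomly switched systems," arXiv:0711.3525, 2007.

[3] D. Liberzon, E. D. Sontag, and Y. Wang, "Universal construction of feedback laws achieving ISS and integral-ISS disturbance attenuation," *Systems Control Lett.*, vol. 46, 2002.

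[4] M. Dolgov and U. D. Hanebeck, "Infinite-horizon linear optimal control of Markov jump systems without mode observation via state feedback," arXiv:1507.00304, 2015.

[5] P. E. Caines and J.-F. Zhang, "On the adaptive control of jump parameter systems via nonlinear filtering," *SIAM J. Control Optim.*, vol. 33, 1995.

[6] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems: memory is not needed," arXiv:2605.19709, 2026.

[7] B. Ho-Mock-Qai, "Simultaneous and robust stabilization of nonlinear systems by means of continuous and time-varying feedback," Ph.D. dissertation, University of Maryland, 1996.

[8] J. Kurzweil and J. Jarník, "Iterated Lie brackets in limit processes in ordinary differential equations," *Results Math.*, vol. 14, 1988.

[9] H. J. Sussmann and W. Liu, "Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories," in *Proc. 30th IEEE Conf. Decision and Control*, 1991.

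[10] A. Scheinker and M. Krstić, "Minimum-seeking for CLFs: universal semiglobally stabilizing feedback under unknown control directions," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[11] M. Abdelgalil and J. I. Poveda, "On Lie-bracket averaging for a class of hybrid dynamical systems with applications to model-free control and optimization," arXiv:2308.15732, 2023.

[12] V. Jurdjevic, *Geometric Control Theory*. Cambridge University Press, 1997.

[13] A. Agrachev, Y. Baryshnikov, and A. Sarychev, "Ensemble controllability by Lie algebraic methods," *ESAIM Control Optim. Calc. Var.*, vol. 22, 2016.

[14] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Trans. Automat. Control*, vol. 22, 1977.

[15] J. Grabowski, "Isomorphisms and ideals of the Lie algebras of vector fields," *Invent. Math.*, vol. 50, 1978.

[16] M. A. Krasnosel'skiĭ and P. P. Zabreĭko, *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.

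[17] O. L. V. Costa, M. D. Fragoso, and M. G. Todorov, *Continuous-Time Markov Jump Linear Systems*. Springer, 2013.
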